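# A short proof, with corrections, of Wu's error bound and duality theorem for continuous-time linear programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu (2020) stated an explicit bound $\varepsilon_n$ for the discretization error of a continuous-time linear programming problem. The data are piecewise continuous, the time-dependent matrices are nonnegative, and the leading matrix has nonzero columns whose nonzero entries are bounded away from zero. We give a short proof by treating the discretized problem as the original problem with step coefficients. The bound holds whenever the discretized problem is feasible. If the right-hand side is nonnegative and the mesh is $O(1/n)$, then the discrete values converge to the optimal value, there is no duality gap, and optimal solutions arise as weak limits. If the coefficients are also sampled on open subintervals, then $\varepsilon_n\to0$. The conditions on the sign and on the sampling are absent from the original statement, and we show by examples that neither can be omitted.

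**Keywords:** continuous-time linear programming problems; discretization; error bound; strong duality

**Mathematics Subject Classification:** 90C05, 90C46

## 1. Introduction

Continuous-time linear programming began with the bottleneck problems of Bellman [2]. Tyndall [8] proved a duality theorem for constant matrices, and Levinson [5] proved one for time-dependent matrices. Further duality theorems are due to Grinold [4], Schechter [6] and Wu [10].

On the numerical side, Buie and Abrham [3] solved discretized problems with constant matrices. Error bounds for constant matrices were obtained by Wen, Lur and Lai [9] and, for piecewise continuous functions, by Wu [11]. Wu [12] then treated time-dependent matrices. His main result [12, Theorem 4.1] bounds the discretization error by an explicit quantity $\varepsilon_n$, asserts that $\varepsilon_n\to0$, and concludes that there is no duality gap. A companion result [12, Theorem 5.1] obtains optimal solutions as weak limits.

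This paper gives a short proof of both results, with the same $\varepsilon_n$, under Wu's assumptions (A1), (A2) and (3.1) below. The error inequality needs only a feasible discretized problem. The convergence statements are false as printed and need two corrections.

- The right-hand side $c$ must be nonnegative. Section 2 of [12] asks only for feasibility, but the proof there uses $c\ge0$ through its Proposition 3.1(ii). Examples 6.2 and 6.3 show that feasibility is not enough.
- For $\varepsilon_n\to0$, and for the convergence of Wu's corrected dual solutions, the coefficients must be sampled on open subintervals. The definitions in [12] use closed subintervals, while its convergence lemmas argue on open ones. Example 6.1 shows that the difference matters. For $c\ge0$, we prove the remaining conclusions under both conventions.

The simplification comes from regarding the discretized problem as the original problem with step coefficients. One truncation lemma then serves both problems, and the dual residual is a difference of two operators applied to a bounded function. The main theorem follows by adding two inequalities. Its proof needs no induction over subintervals, no bound on the discrete primal solutions, no convergence theorem for integrals and no weak compactness. No result of [12] is used.

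The discretization, the truncation level and the exponential correction are Wu's, and they are built into the statement. Passing from discrete solutions to weak limits is the method of Tyndall and Levinson. Truncating a dual solution at an exponential goes back, to our knowledge, to Levinson. The operator formulation is standard [1, 7], and we claim no novelty for duality itself.

Section 2 states the problems, and Section 3 discretizes them. Section 4 proves the main theorem, Section 5 treats weak limits, and Section 6 contains the counterexamples.

## 2. Formulation

Inequalities, infima and suprema of vectors and matrices are taken entrywise. We write $\mathbf 1$ for a vector of ones and $|\cdot|$ for the sum of the absolute values of the entries. We also put $\|u\|_1=\int_0^T|u|\,dt$ and $\langle u,v\rangle=\int_0^Tu^\top v\,dt$.

The data are $a(t)\in\mathbb R^q$, $c(t)\in\mathbb R^p$ and $p\times q$ matrices $B(t)$, $K(t,s)$, for $s,t\in[0,T]$. Define

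$$
(Az)(t)=B(t)z(t)-\int_0^tK(t,s)z(s)\,ds,\qquad
(A^*w)(t)=B(t)^\top w(t)-\int_t^TK(s,t)^\top w(s)\,ds .
$$

The primal and dual problems are

$$
\begin{aligned}
&\text{(CLP)}&&\max\ \langle a,z\rangle&&\text{subject to }\ Az\le c,\quad z\ge0,\quad z\in L^2_q[0,T],\\
&\text{(DCLP)}&&\min\ \langle c,w\rangle&&\text{subject to }\ A^*w\ge a,\quad w\ge0,\quad w\in L^2_p[0,T].
\end{aligned}
$$

The constraints are imposed at every $t$, and $V(\cdot)$ denotes the supremum or infimum of a problem. We assume the following throughout.

- **(A1)** The data are bounded, Borel and piecewise continuous. Precisely, there is a set $\mathcal D=\{0=d_0<\dots<d_r=T\}$ such that $a,c,B$ are uniformly continuous on each $I_v=(d_{v-1},d_v)$, and $K$ is uniformly continuous on $J\times I_v$ for each compact $J\subset[0,T]\setminus\mathcal D$.
- **(A2)** $B\ge0$ and $K\ge0$. Every column of $B(t)$ has a nonzero entry, and every nonzero entry is at least a constant $\sigma>0$.

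Condition (A1) allows $K$ to have finitely many points of discontinuity, and also jumps along grid lines. Put

$$
\tau=\max\Big\{0,\ \sup_{j,t}a_j(t)\Big\},\qquad \nu=\sup_{j,s,t}\sum_iK_{ij}(s,t).
$$

By Fubini's theorem, $A$ and $A^*$ are adjoint bounded operators. Hence, if $z$ and $w$ satisfy their constraints almost everywhere, then

$$
\langle a,z\rangle\le\langle A^*w,z\rangle=\langle w,Az\rangle\le\langle c,w\rangle. \tag{2.1}
$$

**Remark 2.1.** If $w$ satisfies the dual constraints almost everywhere, we may give it the value $\sigma^{-1}(\tau+\nu\|w\|_1)\mathbf 1$ on the exceptional set. It then satisfies them everywhere. When $c\ge0$, the value $0$ does the same for the primal constraints. No integral changes. We make these modifications without comment, and read inequalities between functions almost everywhere unless stated otherwise.

## 3. Discretization

Let $\mathcal P_n=\{0=e_0<\dots<e_n=T\}$ be partitions containing $\mathcal D$, where $n$ runs through an infinite set of integers. Put $E_l=(e_{l-1},e_l)$ and $\delta_l=e_l-e_{l-1}$. We assume that

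$$
\|\mathcal P_n\|:=\max_l\delta_l\le L/n \tag{3.1}
$$

for a constant $L$. The mesh condition of [12] gives this with $L=rT$. Quantities indexed by $l$ also depend on $n$. A *step function* is a function that is constant on each $F_l=[e_{l-1},e_l)$, where the point $T$ is added to $F_n$.

We take either $G_l=E_l$ for all $l$ (*open cells*) or $G_l=\bar E_l$ for all $l$ (*closed cells*), and set

$$
\mathsf a_l=\inf_{G_l}a,\qquad \mathsf c_l=\inf_{G_l}c,\qquad \mathsf B_l=\sup_{G_l}B,\qquad \mathsf K_{kl}=\inf_{G_k\times G_l}K .
$$

The two conventions agree for continuous data. Let $a^{(n)},c^{(n)},B^{(n)}$ be the step functions with these values. On $F_k\times F_l$, let $K^{(n)}=\mathsf K_{kl}$ if $k>l$, and $K^{(n)}=0$ otherwise. These data again satisfy (A2), and

$$
a^{(n)}\le a,\qquad c^{(n)}\le c,\qquad B^{(n)}\ge B,\qquad K^{(n)}\le K. \tag{3.2}
$$

For closed cells, (3.2) holds everywhere. For open cells, it holds when no argument lies in $\mathcal P_n$.

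Let $A_n$ be the operator $A$ formed from $B^{(n)}$ and $K^{(n)}$. If $z$ and $w$ are step functions with values $\mathsf z_l$ and $\mathsf w_l$, then on $F_l$

$$
A_nz=\mathsf B_l\mathsf z_l-\sum_{k<l}\delta_k\mathsf K_{lk}\mathsf z_k,\qquad
A_n^*w=\mathsf B_l^\top\mathsf w_l-\sum_{k>l}\delta_k\mathsf K_{kl}^\top\mathsf w_k .
$$

The discretized problems of [12] are therefore the following dual pair of finite linear programs over step functions:

$$
\begin{aligned}
&(\mathrm P_n)&&\max\ \langle a^{(n)},z\rangle&&\text{subject to }\ A_nz\le c^{(n)},\quad z\ge0,\\
&(\mathrm D_n)&&\min\ \langle c^{(n)},w\rangle&&\text{subject to }\ A_n^*w\ge a^{(n)},\quad w\ge0 .
\end{aligned}
$$

**Lemma 3.1.** *Let $\alpha,\beta$ be nonnegative and nonincreasing, as functions on $[0,T]$ in (i) and as sequences in (ii).*

(i) *The function $g(t)=\alpha(t)e^{\beta(t)(T-t)}$ satisfies $g(t)\ge\alpha(t)+\beta(t)\int_t^Tg(s)\,ds$.*

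(ii) *The sequence $g_l=\alpha_l(1+\beta_l)^{n-l}$ satisfies $g_l\ge\alpha_l+\beta_l\sum_{k=l+1}^n g_k$.*

*Proof.* For (i), integrate $g(s)\le\alpha(t)e^{\beta(t)(T-s)}$ over $s\in[t,T]$. For (ii), sum $g_k\le\alpha_l(1+\beta_l)^{n-k}$ over $k>l$. ∎

Let $m_j(t)$ be the smallest nonzero entry in column $j$ of $B(t)$. Call a bounded measurable function $g\ge0$ a *ceiling* for $(a,B,K)$ if

$$
m_j(t)g(t)\ge a_j(t)+\int_t^T\sum_iK_{ij}(s,t)g(s)\,ds\qquad\text{for all }j .
$$

We write $w\wedge g$ for the function with components $\min\{w_i,g\}$.

**Lemma 3.2.** *Let $g$ be a ceiling for bounded measurable data satisfying (A2). Then $g\mathbf 1$ satisfies the dual constraints for these data. If $w$ satisfies them, so does $w\wedge g$.*

*Proof.* The first claim follows from $\sum_iB_{ij}\ge m_j$. For the second, put $u=w\wedge g$ and fix $t$ and $j$. Either $u_i=w_i$ for all $i$ with $B_{ij}\ne0$, or some term $B_{ij}u_i$ is at least $m_jg$. Thus

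$$
(B^\top u)_j\ge\min\{(B^\top w)_j,\ m_jg\}.
$$

Both members of the minimum are at least $a_j(t)+\int_t^T\sum_iK_{ij}(s,t)u_i(s)\,ds$, because $u\le w$, $u\le g\mathbf 1$ and $K\ge0$. ∎

Wu's truncation level [12, (3.15)] is the step function $\theta$ with values

$$
\theta_l=\frac{\tau_l}{\sigma_l}\Big(1+\frac{\mathfrak s_l\nu_l}{\sigma_l}\Big)^{n-l}.
$$

Here, with $k$ ranging over $l,\dots,n$:

- $\tau_l$ is the maximum of $0$ and the entries of the $\mathsf a_k$ (the $0$ is omitted in [12], but is needed for the inequality $\theta_l\ge0$ used there);
- $\sigma_l$ is the smallest nonzero entry of the $\mathsf B_k$;
- $\nu_l$ is the largest column sum of the $\mathsf K_{k'k}$, $1\le k'\le n$;
- $\mathfrak s_l$ is the largest $\delta_k$.

**Proposition 3.1.** *Suppose that $(\mathrm P_n)$ is feasible, as it is when $c\ge0$. Then $(\mathrm P_n)$ and $(\mathrm D_n)$ have optimal solutions and a common value $V_n$. For any optimal solution $w^{(n)}$ of $(\mathrm D_n)$, the function $\bar w^{(n)}=w^{(n)}\wedge\theta$ is feasible for $(\mathrm D_n)$, and its entries are at most*

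$$
M=\frac\tau\sigma\,e^{L\nu/\sigma}.
$$

*If $c\ge0$, then $\bar w^{(n)}$ is optimal.*

*Proof.* Lemma 3.1(ii), with $\alpha_l=\tau_l/\sigma_l$ and $\beta_l=\mathfrak s_l\nu_l/\sigma_l$, gives

$$
\sigma_l\theta_l\ge\tau_l+\nu_l\sum_{k>l}\delta_k\theta_k .
$$

So $\theta$ is a ceiling for $(a^{(n)},B^{(n)},K^{(n)})$. By Lemma 3.2, $(\mathrm D_n)$ is feasible. Two feasible dual linear programs have optimal solutions and equal values. Lemma 3.2 also shows that $\bar w^{(n)}$ is feasible. By (3.1), $\theta_l\le(\tau/\sigma)(1+L\nu/(n\sigma))^n\le M$. Finally, if $c\ge0$ then $c^{(n)}\ge0$, and truncation cannot increase the cost. ∎

From now on, $\hat z^{(n)}$ is any optimal solution of $(\mathrm P_n)$, and $\bar w^{(n)}$ is as in Proposition 3.1.

## 4. Analytic formula of the error bound

Define the residual

$$
\rho^{(n)}=a-a^{(n)}+(A_n^*-A^*)\bar w^{(n)}. \tag{4.1}
$$

Written out, it is

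$$
\rho^{(n)}(t)=(a-a^{(n)})(t)+(B^{(n)}-B)(t)^\top\bar w^{(n)}(t)+\int_t^T(K-K^{(n)})(s,t)^\top\bar w^{(n)}(s)\,ds ,
$$

which is nonnegative off $\mathcal P_n$ by (3.2). On $E_l$ it equals the function $\bar{\mathbf h}^{(n)}_l+\mathbf a-\mathbf a_l^{(n)}$ of [12, (4.5), (4.7)], since the two terms there containing $K^{(n)}_{ll}$ cancel.

Let $\pi,\mathfrak k,\mathfrak b$ be the step functions with values

$$
\pi_l=\max_{k\ge l}\max_j\sup_{E_k}\rho_j^{(n)},\qquad
\mathfrak k_l=\max_{k\ge l}\max_j\sup_{[e_{k-1},T]\times\bar E_k}\sum_iK_{ij},\qquad
\mathfrak b_l=\min_j\inf_{[e_{l-1},T]}\sum_iB_{ij}.
$$

Then $\pi\ge0$ and $\mathfrak k\le\nu$ are nonincreasing, and $\mathfrak b\ge\sigma$ is nondecreasing. Put

$$
\mathfrak f(t)=\frac{\pi(t)}{\mathfrak b(t)}\exp\Big[\frac{\mathfrak k(t)(T-t)}{\mathfrak b(t)}\Big],\qquad
\hat w^{(n)}=\bar w^{(n)}+\mathfrak f\mathbf 1 .
$$

Wu's error bound [12, (4.31)] is

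$$
\varepsilon_n=-V_n+\langle c,\bar w^{(n)}\rangle+\sum_{l=1}^n\int_{E_l}\frac{\pi_l}{\mathfrak b_l}\exp\Big[\frac{\mathfrak k_l(T-t)}{\mathfrak b_l}\Big]c(t)^\top\mathbf 1\,dt
=\langle c,\hat w^{(n)}\rangle-V_n .
$$

We measure the error in the data by

$$
\Delta_n(t)=|a-a^{(n)}|(t)+|c-c^{(n)}|(t)+|B^{(n)}-B|(t)+\int_t^T|K-K^{(n)}|(s,t)\,ds
$$

and by $\omega_n=\sup_{t\notin\mathcal P_n}\Delta_n(t)$. Since the entries of $\bar w^{(n)}$ lie in $[0,M]$,

$$
0\le\rho^{(n)}_j\le(1+M)\Delta_n\qquad\text{off }\mathcal P_n. \tag{4.2}
$$

**Lemma 4.1.** *For open cells, $\omega_n\to0$. For either kind of cell, the $\Delta_n$ are uniformly bounded and tend to $0$ almost everywhere.*

*Proof.* Boundedness follows from (A1). Let $t\in E_l$ and suppose that $G_l$ lies in some $I_v$. This always holds for open cells. For closed cells it holds at each fixed $t\notin\mathcal D$ once $n$ is large. We show that $\Delta_n(t)\to0$ uniformly over such $t$.

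The first three terms of $\Delta_n(t)$ are bounded by oscillations over $G_l$, so they tend to $0$ uniformly. For the integral, fix $\epsilon>0$. The points $s$ within distance $\epsilon$ of $\mathcal D\cup\{t\}$ contribute $O(\epsilon)$, uniformly in $n$ and $t$. Once $\|\mathcal P_n\|<\epsilon/2$, almost every other $s>t$ lies in a cell $G_k$ with $k>l$ and

$$
G_k\subset J:=\{x\in[0,T]:\operatorname{dist}(x,\mathcal D)\ge\epsilon/2\}.
$$

There the integrand is bounded by the oscillations of the entries of $K$ over $G_k\times G_l\subset J\times I_v$. These tend to $0$ uniformly by (A1). ∎

**Theorem 4.1.** *Assume (A1), (A2) and (3.1), and let $(\mathrm P_n)$ be feasible.*

(i) **(Error bound)** *For either kind of cell and any sign of $c$, the function $\hat w^{(n)}$ is feasible for (DCLP), and*

$$
V_n\le\langle a,\hat z^{(n)}\rangle\le V(\mathrm{DCLP})\le\langle c,\hat w^{(n)}\rangle=V_n+\varepsilon_n. \tag{4.3}
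$$

*In particular, $0\le V(\mathrm{DCLP})-V(\mathrm D_n)\le\varepsilon_n$. If $c\ge0$ or the cells are closed, then $\hat z^{(n)}$ is feasible for (CLP), and $0\le V(\mathrm{CLP})-V(\mathrm P_n)\le\varepsilon_n$.*

(ii) **(No duality gap)** *If $c\ge0$, then*

$$
\varepsilon_n\le\Big(MT+\frac{1+M}{\sigma}\,e^{\nu T/\sigma}\|c\|_1\Big)\omega_n .
$$

*If the cells are also open, then $\varepsilon_n\to0$ and*

$$
\lim_{n\to\infty}V(\mathrm P_n)=\lim_{n\to\infty}V(\mathrm D_n)=V(\mathrm{CLP})=V(\mathrm{DCLP}).
$$

*Proof.* We start with part (i). By (3.2),

$$
A\hat z^{(n)}\le A_n\hat z^{(n)}\le c^{(n)}\le c,\qquad V_n=\langle a^{(n)},\hat z^{(n)}\rangle\le\langle a,\hat z^{(n)}\rangle. \tag{4.4}
$$

Together with (2.1), this gives the first two inequalities of (4.3).

On the dual side, $A_n^*\bar w^{(n)}\ge a^{(n)}$ and (4.1) give

$$
A^*\bar w^{(n)}\ge a-\rho^{(n)}\ge a-\pi\mathbf 1. \tag{4.5}
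$$

Lemma 3.1(i), with $\alpha=\pi/\mathfrak b$ and $\beta=\mathfrak k/\mathfrak b$, gives

$$
A^*(\mathfrak f\mathbf 1)(t)\ge\Big(\mathfrak b(t)\mathfrak f(t)-\mathfrak k(t)\int_t^T\mathfrak f(s)\,ds\Big)\mathbf 1\ge\pi(t)\mathbf 1. \tag{4.6}
$$

Adding (4.5) and (4.6) yields $A^*\hat w^{(n)}\ge a$, which completes (4.3).

For closed cells, (4.4) holds at every $t$. For $c\ge0$, Remark 2.1 applies. In both cases $\hat z^{(n)}$ is feasible, so $\langle a,\hat z^{(n)}\rangle\le V(\mathrm{CLP})\le V(\mathrm{DCLP})$ by (2.1). This proves (i).

For part (ii), Proposition 3.1 gives $V_n=\langle c^{(n)},\bar w^{(n)}\rangle$. Therefore

$$
\varepsilon_n=\langle c-c^{(n)},\bar w^{(n)}\rangle+\langle c,\mathfrak f\mathbf 1\rangle .
$$

The first term is at most $MT\omega_n$. By (4.2), $\mathfrak f\le(1+M)\sigma^{-1}e^{\nu T/\sigma}\omega_n$, which bounds the second. For open cells $\omega_n\to0$ by Lemma 4.1, and part (i) gives the limits. ∎

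By (4.3), whenever $\hat z^{(n)}$ is feasible, both $\hat z^{(n)}$ and $\hat w^{(n)}$ are within $\varepsilon_n$ of optimal in objective value.

**Remark 4.1.** Suppose that $c\ge0$, the cells are open, $a,c,B$ are Lipschitz on each $I_v$, and $K$ is Lipschitz on each $I_u\times I_v$. Then the oscillations are $O(1/n)$, and the cell containing $t$ contributes $O(1/n)$ to the integral in $\Delta_n(t)$. Hence $\varepsilon_n=O(1/n)$. This agrees with the table in [12, Section 6.4], where $n\varepsilon_n\approx0.46$ for large $n$.

## 5. Convergence of approximate solutions

As in [12], put

$$
\eta(t)=\frac\tau\sigma\,e^{\nu(T-t)/\sigma},\qquad \check w^{(n)}=\hat w^{(n)}\wedge\eta .
$$

**Theorem 5.1. (Strong duality)** *Assume (A1), (A2), (3.1) and $c\ge0$.*

(i) *For either kind of cell, $V_n\to V(\mathrm{CLP})=V(\mathrm{DCLP})$. The sequences $\hat z^{(n)}$ and $\bar w^{(n)}$ have weakly convergent subsequences in $L^2$, and every such limit is optimal for (CLP) or (DCLP), respectively.*

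(ii) *For open cells, the statement about $\bar w^{(n)}$ also holds for $\hat w^{(n)}$ and $\check w^{(n)}$.*

*Proof.* We start with part (i). Summing the rows of $A\hat z^{(n)}\le c$ shows that $y=\mathbf 1^\top\hat z^{(n)}$ satisfies

$$
\sigma y(t)\le\sup|c|+\nu\int_0^ty(s)\,ds .
$$

By Gronwall's inequality, $y\le\sigma^{-1}e^{\nu T/\sigma}\sup|c|$. Also $\bar w^{(n)}\le M\mathbf 1$. So every subsequence has a further subsequence along which $\hat z^{(n)}\rightharpoonup z^*$ and $\bar w^{(n)}\rightharpoonup w^*$ in $L^2$.

By Lemma 4.1, (4.2) and bounded convergence, $\rho^{(n)}\to0$ and $c^{(n)}\to c$ in $L^2$. Bounded operators preserve weak convergence, and weak limits preserve inequalities. We may therefore pass to the limit in

$$
A\hat z^{(n)}\le c,\qquad A^*\bar w^{(n)}\ge a-\rho^{(n)},\qquad \langle c^{(n)},\bar w^{(n)}\rangle=V_n\le\langle a,\hat z^{(n)}\rangle .
$$

It follows that $z^*$ and $w^*$ are feasible, and that $\langle c,w^*\rangle=\lim V_n\le\langle a,z^*\rangle$ along the subsequence. By (2.1), equality holds and both limits are optimal. The initial subsequence was arbitrary, so (i) follows.

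For part (ii), we have $\hat w^{(n)}-\bar w^{(n)}=\mathfrak f\mathbf 1\to0$ uniformly, which settles $\hat w^{(n)}$. By Lemma 3.1(i), $\eta$ is a ceiling for $(a,B,K)$. So $\check w^{(n)}$ is feasible by Lemma 3.2, its entries are at most $\eta(0)$, and

$$
V(\mathrm{DCLP})\le\langle c,\check w^{(n)}\rangle\le\langle c,\hat w^{(n)}\rangle\le V(\mathrm{DCLP})+\varepsilon_n .
$$

Since $\varepsilon_n\to0$, weak subsequential limits exist and are all optimal. ∎

## 6. Counterexamples

The preceding proofs do not depend on this section. In each example, $T=2$, $\mathcal D=\{0,1,2\}$, and $\mathcal P_n$ has $n=2m$ equal subintervals. Conditions (A1), (A2) and (3.1) hold with $\sigma=1$, and every $(\mathrm P_n)$ is feasible.

**Example 6.1 (closed cells).** Let $p=q=1$, $B=c=1$ and $K=0$. Let $a=0$ on $[0,1]$ and $a=1$ on $(1,2]$.

With closed cells, $\bar w^{(n)}=a^{(n)}$ vanishes on $[0,1+1/m)$, and $\rho^{(n)}=1$ on $E_{m+1}$. Thus $\mathfrak f$ is the indicator of $[0,1+1/m)$ almost everywhere, and $\varepsilon_n=1+1/m$ does not tend to $0$. Moreover, $\hat w^{(n)}=\check w^{(n)}=1$ has cost $2$, while the optimal value is $1$.

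**Remark 6.1.** For $c\ge0$, a different correction gives a bound that tends to $0$ for closed cells too. Put $R=\max_j\rho_j^{(n)}$ and replace $\mathfrak f$ by

$$
\mathfrak f^\circ(t)=\frac{R(t)}\sigma+\frac{\nu\|R\|_1}{\sigma^2}\,e^{\nu(T-t)/\sigma}.
$$

The first summand contributes at least $R-\nu\|R\|_1/\sigma$ to each component of $A^*(\mathfrak f^\circ\mathbf 1)$. By Lemma 3.1(i), the second contributes at least $\nu\|R\|_1/\sigma$. So $\bar w^{(n)}+\mathfrak f^\circ\mathbf 1$ is feasible by (4.5). Its cost exceeds $V_n$ by $O(\|\Delta_n\|_1)$, which tends to $0$ by Lemma 4.1.

**Example 6.2 (the discrete values need not converge to the optimum when $c$ changes sign).** Let

$$
a=\begin{pmatrix}0\\1\end{pmatrix},\qquad
B(t)=\begin{pmatrix}1&1+t\\0&0\end{pmatrix},\qquad
K(t,s)=\begin{pmatrix}0&0\\1&1+s\end{pmatrix},
$$

with $c=(1,0)^\top$ on $[0,1]$ and $c=(0,-1)^\top$ on $(1,2]$. The function equal to $(0,1/(1+t))^\top$ on $[0,1]$ and to $0$ afterwards is feasible. Hence $V(\mathrm{DCLP})\ge V(\mathrm{CLP})\ge\ln2$.

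Write $\mathsf z_l=(x_l,y_l)^\top\ge0$. For either kind of cell, the constraints of $(\mathrm P_n)$ reduce to $\mathsf z_l=0$ for $l>m$, together with

$$
x_l+(1+e_l)y_l\le1\quad(l\le m),\qquad \frac1m\sum_{l\le m}\big(x_l+(1+e_{l-1})y_l\big)\ge1 .
$$

Their only solution is $x_l=1$, $y_l=0$ for $l\le m$. Therefore $V_n=0$ for every $n$, and $\varepsilon_n\ge\ln2$ by (4.3). Also $\langle a,\hat z^{(n)}\rangle=0$, so no weak limit of the $\hat z^{(n)}$ is optimal.

**Example 6.3 (a duality gap when $c$ changes sign).** Let $p=q=1$, $B=K=1$ and $a=-1$. Let $c=1$ on $[0,1]$, $c=0$ on $(1,2)$, and $c(2)=-1$.

The indicator of $[0,1)$ is feasible for (CLP) and for every $(\mathrm P_n)$. The constraint at $t=2$ forces $\int_0^2z\,dt\ge1$, so $V(\mathrm{CLP})=-1$. On the other hand, $w=0$ is dual feasible and $c\ge0$ almost everywhere, so $V(\mathrm{DCLP})=0$. This example relies on the constraints being imposed at every $t$, as they are in [12].
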